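# The value of feedback in opinion shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who promotes a behavior in a social network can divide her budget among the agents once and for all, or she can watch their opinions and redirect it at every step. The learning schemes of Borkar and Reiffers-Masson aim at the first kind of policy. We determine exactly how much this can lose in their gossip model, when spending raises the probability that an agent adopts a fixed message. If the best static allocation yields an average opinion $v\le 1/2$, then no feedback policy yields more than $v(2-\ln 2v)$, and this bound is sharp for every $v$. We also find the sharp curve when messages and stubborn opinions take $d$ positive values. The worst-case ratio is then $d+1$. Although the static problem is non-convex, an allocation with these guarantees can be computed by convex programming and learned without knowing the network. Varying the allocation over time without observing opinions gains at most a factor of two, which is also sharp.

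## I. Introduction

A campaign for public transport or for energy saving relies partly on direct persuasion and partly on imitation among peers. Imitation keeps changing who needs to be persuaded. An advertisement is wasted on someone who was about to copy a convinced neighbor, and a moderate message does harm if it replaces a more favorable opinion. A planner who sees the current opinions can avoid both losses.

We study this in the model of Borkar and Reiffers-Masson [1]. *Stubborn* agents never change their opinion. *Uncontrolled* agents copy a randomly polled neighbor. *Controlled* agents either copy a neighbor or adopt a message from the planner, who has a budget at each step. It is observed in [1] that this budget obstructs dynamic programming, and the control problem is replaced there by an optimization over constant allocations. Yet the planner of [1] watches the agents interact and may revise her allocation at every step. This raises the question that we answer: *how much better than the best constant allocation can the best control policy be?*

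In the concave model of [1] the answer is that nothing is gained. Our main subject is the non-convex model simulated in [1], where each controlled agent has a fixed message and spending determines the probability that it is adopted.

### A. Organization and Main Results

For an integer $d\ge1$ and $\mu\ge0$, define

$$
\Phi_{d,\mu}(v)=
\begin{cases}
v\Big[d+\mu-(d-1)\big((1+\mu)v\big)^{1/(d-1)}\Big], & 0\le v\le \frac1{1+\mu},\\[2pt]
1, & v>\frac1{1+\mu}.
\end{cases}\tag{1}
$$

The bracket is read as $1+\mu$ when $d=1$. We prove that if the best static payoff is $v$, then a feedback planner with $\mu$ times the budget obtains at most $\Phi_{d,\mu}(v)$, and that no smaller bound is valid. Here $d$ counts the distinct positive messages and stubborn opinions. The size and the topology of the network play no role.

Section II reviews earlier work and Section III gives the model. Section IV describes a static scheme based on convex programming. Section V proves the upper bound (Theorem 1) and shows that the scheme achieves it on an unknown network (Theorem 2). Section VI proves sharpness (Theorem 3). Section VII treats schedules fixed in advance (Theorem 4) and the other models of [1]. Section VIII lists open questions.

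## II. Related works

Choosing constant adoption probabilities is a form of the susceptibility problem of Abebe et al. [2], whose budgeted versions are NP-hard [2], [3]. Time-varying interventions in opinion dynamics have been designed by optimal control [4], adaptive control [5] and one-step-ahead optimization [6]. Adaptivity gaps have been bounded for cascade models [7], [8], where each agent is activated at most once. In our setting opinions are overwritten indefinitely, and the payoff need not be monotone in the allocation.

The closest mathematical result is the prophet inequality of Hill and Kertz [9]. For any $d$ random variables in $[0,1]$ with optimal stopping value $v$, the expected maximum is at most $\Phi_{d,0}(v)$, and this is sharp. Their curve is the limit of ours when the static planner's budget is much larger than that of the feedback planner. The ladder in Section VI is a network version of their extremal martingale.

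We borrow three further ideas. Replacing a per-step budget by its time average goes back to Whittle [10]. The factor two for a single message resembles the guarantee of Levi and Radovanović [11] for static policies in loss systems. The upper bound in Theorem 4 adapts the usual proof of the factor-two prophet inequality, which separates a base value from a surplus [12].

Losing a factor two separately at each opinion level would give the ratio $2d$. The main step of our proof accounts for all levels sharing one budget, and this gives the exact curve. We know of no earlier worst-case comparison of static and feedback policies for this model.

## III. Preliminaries and model

**Agents:** The finite set $\mathcal S$ is partitioned into controlled agents $S$, stubborn agents $S_0$ and uncontrolled agents $S_1$. Agent $i$ holds an opinion $X_i(k)\in[0,1]$ at time $k$, and $X_i(k)\equiv h(i)$ on $S_0$. An agent $i\notin S_0$ polls $j$ with probability $p_{ij}$, where $j=i$ is allowed. We write $(Py)_i=\sum_jp_{ij}y_j$. Every agent is assumed to have a directed path to $S_0$.

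**Messages:** Each $i\in S$ has a message $w_i\in[0,1]$ and a continuous, concave, nondecreasing response $\alpha_i:\mathbb R_+\to[0,1]$ with $\alpha_i(0)=0$. On $S_1$ we set $\alpha_i\equiv0$ and $w_i=u_i=0$. Let $\omega_1>\dots>\omega_d>0$, with $d\geq1$, be the distinct positive values among the $w_i$ and the $h(i)$.

**Dynamics:** At time $k$ the planner chooses

$$u(k)\in U_M=\Big\{u\in\mathbb R_+^S:\ \sum_i u_i\le M\Big\},\qquad M>0.$$

A random set of agents is then activated, independently of the past and of $u(k)$. It contains $i$ with probability $q_i>0$. The activated non-stubborn agents update independently. Agent $i$ adopts $w_i$ with probability $\alpha_i(u_i(k))$, and otherwise polls some $j$ and adopts $X_j(k)$. Updating is *synchronous* if all $q_i=1$.

**Optimization problems:** The payoff of a policy is

$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}E[\pi\cdot X(k)],$$

where $\pi$ is the uniform distribution on $\mathcal S$. A *feedback policy* chooses $u(k)$ using the whole history, including $X(k)$. A *schedule*, or open-loop policy, is a deterministic sequence $u(k)$. A *static* policy is a constant one. The suprema of $J$ over the three classes satisfy

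$$V_{\rm st}(M)\le V_{\rm ol}(M)\le V_{\rm fb}(M).$$

A static allocation $u$ has payoff $F(u)=\pi\cdot x^u$, where $x^u=h$ on $S_0$ and

$$x^u_i=\alpha_i(u_i)w_i+(1-\alpha_i(u_i))(Px^u)_i,\qquad i\notin S_0.\tag{2}$$

**Lemma 1** Let $a_i\in[0,1]$. If $y\le0$ on $S_0$ and $y_i\le(1-a_i)(Py)_i$ for $i\notin S_0$, then $y\le0$.

**Proof** The positive part $y^+$ vanishes on $S_0$ and satisfies $y^+\le Py^+$ elsewhere. The powers of the restriction of $P$ to $\mathcal S\setminus S_0$ tend to zero, so iterating gives $y^+=0$. $\square$

**Time averages:** Given a policy, choose horizons $T_n$ along which the $\limsup$ in $J$ is attained and the finitely many bounded averages used below converge. Write $\langle Y\rangle=\lim_n T_n^{-1}\sum_{k<T_n}E[Y(k)]$ and $\bar u_i=\langle u_i\rangle$. If $\varphi$ is bounded and measurable and $\xi_i(k)=\varphi(X_i(k))$, then

$$\langle\xi_i\rangle=\big\langle\alpha_i(u_i)\varphi(w_i)+(1-\alpha_i(u_i))(P\xi)_i\big\rangle,\qquad i\notin S_0.\tag{3}$$

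Indeed, $E[\xi_i(k+1)-\xi_i(k)]$ equals $q_i$ times the expected difference between the right and left expressions at time $k$, and these increments telescope.

*Remark.* Our upper bounds hold for every probability vector $\pi$, and they use the dynamic planner's budget only through its time average. They also cover $\alpha_i(0)=a\in(0,1)$. To see this, let $i$ poll, with probability $a$, a new stubborn agent of weight zero and opinion $w_i$, and replace $\alpha_i$ by $(\alpha_i-a)/(1-a)$.

## IV. A static scheme

### A. A family of convex programs

For $s,a\ge0$ let $\psi_i(s,a)=s\,\alpha_i(a/s)$, with $\psi_i(0,a)=0$. This is the perspective of $\alpha_i$, so it is jointly concave, and it is continuous because $0\le\psi_i\le s$. It is nondecreasing in $a$. It is also nondecreasing in $s$, because $\alpha_i(r)/r$ is nonincreasing.

For a threshold $t\in(0,1]$ put $\gamma_i(t)=(w_i-t)^+/t$. Let $C(t)$ be the value of the convex program

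$$
\begin{aligned}
\text{maximize}\quad & t\,\pi\cdot z\qquad\text{over } z\in[0,1]^{\mathcal S},\ u\in U_M,\\
\text{subject to}\quad & z_i\le (Pz)_i+\psi_i\big(1-(Pz)_i,\ \gamma_i(t)u_i\big), && i\notin S_0,\\
& tz_i\le h(i), && i\in S_0,\\
& u_i=0, && i\in S,\ w_i\le t.
\end{aligned}\tag{4}
$$

Set $C=\sup_tC(t)$.

One may read $z_i$ as the probability that $i$ holds a favorable opinion, where each favorable opinion is credited with the value $t$ only. The term $\psi_i$ describes a planner who spends only when the polled opinion would be unfavorable. The next lemma shows that the uncredited surplus $w_i-t$ compensates a static planner for being unable to do so.

**Lemma 2** If $(z,u)$ is feasible for (4), then $F(u)\ge t\,\pi\cdot z$. Hence $C\le V_{\rm st}(M)$.

**Proof** Let $y=tz$. Suppose that $i\in S$ and $w_i>t$, and write $s=1-(Pz)_i$ and $\gamma=\gamma_i(t)$. By monotonicity,

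$$t\,\psi_i(s,\gamma u_i)\le t\,\psi_i\big(s+\gamma,(s+\gamma)u_i\big)=t(s+\gamma)\alpha_i(u_i)=\alpha_i(u_i)\big(w_i-(Py)_i\big).$$

Therefore $y_i\le\alpha_i(u_i)w_i+(1-\alpha_i(u_i))(Py)_i$. The same inequality holds for the other non-stubborn agents, since they have $u_i=0$. Also $y\le h$ on $S_0$. Lemma 1 applied to $y-x^u$ gives $y\le x^u$. $\square$

A pair that is feasible at $t$ remains feasible at every smaller threshold. So a grid of mesh $\varepsilon$ determines $C$ to within $\varepsilon$. For the response $\alpha(u)=u/(u+c)$, which is used in [1] with $c=0.1$, we have $\psi(s,a)=sa/(a+cs)$, and (4) is a second-order cone program.

### B. Learning algorithm

Suppose, as in [1], that $P$ is unknown and that the planner sees the polls. At each step $k\ge1$ she does the following.

1. Form the matrix $\hat P(k)$ of empirical polling frequencies. Rows with no observations are taken uniform.
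2. For $t=1/k,2/k,\dots,1$, solve (4) to within $1/k$, with $\hat P(k)$ in place of $P$.
3. Let $u(k)$ be the allocation in the solution with the largest objective.

## V. Performance analysis

Fix $\mu>0$ and a feedback policy with budget $\mu M$. For $1\le\ell\le d$ define

$$z^\ell_i=\big\langle 1\{X_i\ge\omega_\ell\}\big\rangle,\qquad Q_\ell=\pi\cdot z^\ell,\qquad m_\ell=\frac1M\sum_{i\in S:\,w_i=\omega_\ell}\bar u_i .$$

Then $\sum_\ell m_\ell\le\mu$. By (3) and Lemma 1, opinions outside $\{0,\omega_1,\dots,\omega_d\}$ have frequency zero. With $\omega_{d+1}=0$, it follows that

$$J=\sum_{\ell=1}^d(\omega_\ell-\omega_{\ell+1})Q_\ell.\tag{5}$$

The following function measures the share of the static budget that is needed to imitate the top $\ell$ levels at threshold $t$:

$$G_\ell(t)=\sum_{j\le\ell}m_j\frac{t}{\omega_j-t},\qquad 0<t<\omega_\ell .$$

**Lemma 3** If $0<t<\omega_\ell$ and $G_\ell(t)\le1$, then $tQ_\ell\le C$.

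**Proof** Let $u_i=\bar u_i/\gamma_i(t)$ if $i\in S$ and $w_i\ge\omega_\ell$, and let $u_i=0$ otherwise. Then $\sum_iu_i=MG_\ell(t)\le M$. We check that $(z^\ell,u)$ is feasible for (4).

On $S_0$ we have $tz_i^\ell=t\,1\{h(i)\ge\omega_\ell\}\le h(i)$. For $i\notin S_0$, apply (3) to $\xi_j=1\{X_j\ge\omega_\ell\}$. If $w_i<\omega_\ell$, this gives $z_i^\ell\le(Pz^\ell)_i$. Otherwise put $s(k)=1-(P\xi(k))_i\in[0,1]$. At every time,

$$s(k)\alpha_i(u_i(k))=\psi_i\big(s(k),s(k)u_i(k)\big)\le\psi_i\big(s(k),u_i(k)\big).$$

By (3), the left side has average $z_i^\ell-(Pz^\ell)_i$. Jensen's inequality then gives

$$z_i^\ell-(Pz^\ell)_i\le\psi_i\big(1-(Pz^\ell)_i,\ \bar u_i\big).$$

Since $\bar u_i=\gamma_i(t)u_i$, this is the required constraint. $\square$

The next lemma compares two consecutive levels. Write $\nu_\ell=m_1+\dots+m_\ell$.

**Lemma 4** Suppose that all $m_j>0$ and that $\ell\ge2$. Let $0<\tau<\tau'<\omega_{\ell-1}$ with $G_{\ell-1}(\tau')=1$. If either $\tau\ge\omega_\ell$ or $G_\ell(\tau)\ge1$, then

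$$\omega_\ell\Big(\frac1\tau-\frac1{\tau'}\Big)\le1+m_\ell-\frac{(1+\nu_\ell)\,\tau}{(1+\nu_{\ell-1})\,\tau'}.$$

**Proof** Put $\rho=\tau/\tau'\in(0,1)$ and $\nu=\nu_{\ell-1}$. After subtracting $1-\rho$ from both sides, the claim reads

$$(1-\rho)\frac{\omega_\ell-\tau}{\tau}\le m_\ell\,\frac{1+\nu-\rho}{1+\nu}.\tag{6}$$

This is clear if $\tau\ge\omega_\ell$, so assume that $\tau<\omega_\ell$.

For $j<\ell$ let $r_j=\tau'/(\omega_j-\tau')$. Then $\sum_{j<\ell}m_jr_j=1$, and

$$\frac{\tau}{\omega_j-\tau}=\frac{\rho r_j}{1+(1-\rho)r_j}.$$

The right side is concave in $r_j$. Under the weights $m_j/\nu$ the $r_j$ have mean $1/\nu$, so Jensen's inequality gives $G_{\ell-1}(\tau)\le\rho\nu/(1+\nu-\rho)$. Since $G_\ell(\tau)\ge1$,

$$m_\ell\frac{\tau}{\omega_\ell-\tau}\ge1-\frac{\rho\nu}{1+\nu-\rho}=\frac{(1-\rho)(1+\nu)}{1+\nu-\rho}.$$

This is (6). $\square$

We record some properties of (1). The function $\Phi_{d,\mu}(v)$ is continuous in $(v,\mu)$, and differentiation shows that it is nondecreasing in each of them. For $a\in(0,1]$, the quantity $p(1-a^{1/p})$ increases to $-\ln a$ as $p\to\infty$. Hence $\Phi_{d,\mu}$ is nondecreasing in $d$, and

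$$\lim_{d\to\infty}\Phi_{d,\mu}(v)=v\big[1+\mu-\ln((1+\mu)v)\big],\qquad 0<v\le\tfrac1{1+\mu}.\tag{7}$$

**Theorem 1** For every network and all $M,\mu>0$,

$$V_{\rm fb}(\mu M)\le\Phi_{d,\mu}(C)\le\Phi_{d,\mu}\big(V_{\rm st}(M)\big).$$

**Proof** The second inequality follows from Lemma 2. For the first we may assume $(1+\mu)C<1$, since $J\le1$.

Lemma 3 remains true if the $m_j$ are increased. We may therefore add a small $\varepsilon$ to each $m_j$ and $d\varepsilon$ to $\mu$, and let $\varepsilon\to0$ at the end. So assume that all $m_j>0$.

Now $G_\ell$ increases from $0$ to $\infty$ on $(0,\omega_\ell)$, and the equation $G_\ell(t_\ell)=1$ has a unique root there. We have $t_1=\omega_1/(1+m_1)$. Also $t_\ell<t_{\ell-1}$, because $G_{\ell-1}(t_\ell)<1$. Lemma 3 gives $t_\ell Q_\ell\le C$. If $C=0$, then $J=0$ by (5), so assume $C>0$.

Put $\tau_\ell=\max(t_\ell,C)$. Since $Q_\ell\le1$, we have $Q_\ell\le C/\tau_\ell$. Let $n$ be the first index with $t_n\le C$, or $n=d$ if there is none. Summing (5) by parts gives

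$$\frac JC\le\frac{\omega_1}{\tau_1}+\sum_{\ell=2}^n\omega_\ell\Big(\frac1{\tau_\ell}-\frac1{\tau_{\ell-1}}\Big),\tag{8}$$

because the terms with $\ell>n$ vanish. The first term is at most $1+m_1$. If $n=1$, we obtain $J\le(1+\mu)C\le\Phi_{d,\mu}(C)$.

Suppose that $n\ge2$, and set $\beta_\ell=(1+\nu_\ell)\tau_\ell$. Then $\beta_1=\omega_1\le1$ and $\beta_n\ge(1+\nu_n)C$. For $2\le\ell\le n$ we have $t_\ell\le\tau_\ell<\tau_{\ell-1}=t_{\ell-1}$, so Lemma 4 applies to each term of the sum in (8). Together with the arithmetic–geometric mean inequality, it gives

$$\frac JC\le n+\nu_n-\sum_{\ell=2}^n\frac{\beta_\ell}{\beta_{\ell-1}}\le n+\nu_n-(n-1)\big((1+\nu_n)C\big)^{1/(n-1)}.$$

Thus $J\le\Phi_{n,\nu_n}(C)\le\Phi_{d,\mu}(C)$. $\square$

The guarantee depends only on $C$, so the non-convex static problem does not have to be solved. The network does not have to be known either.

**Theorem 2** Suppose that $\alpha_i(M)<1$ for all $i$. The algorithm of Section IV-B satisfies $\liminf_kF(u(k))\ge C$ almost surely. Consequently, almost surely,

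$$V_{\rm fb}(M)\le\Phi_{d,1}\big(\liminf_kF(u(k))\big).$$

**Proof** At each step, agent $i\notin S_0$ polls with conditional probability at least $q_i(1-\alpha_i(M))>0$. Her successive targets are i.i.d. Hence $e_k=\max_{i\notin S_0}\sum_j|\hat p_{ij}(k)-p_{ij}|\to0$ almost surely.

Let $H$ be the vector of expected hitting times of $S_0$ under $P$. For large $k$, both matrices $P'\in\{P,\hat P(k)\}$ satisfy $H-P'H\ge1/2$ off $S_0$. Let $P''$ denote the other matrix. We claim that if $(z,u)$ is feasible for (4) under $P''$, then $(z',u)$ is feasible under $P'$, where $z'=(z-2e_kH)^+$.

For $i\notin S_0$,

$$(P'z')_i\ge(P''z)_i-e_k-2e_k(P'H)_i\ge(P''z)_i-2e_kH_i .$$

For fixed $a$, both $\psi_i(s,a)$ and $s-\psi_i(s,a)=s(1-\alpha_i(a/s))$ are nondecreasing in $s$. So the map $r\mapsto r+\psi_i(1-r,a)$ is nonnegative, nondecreasing and 1-Lipschitz on $[0,1]$. With $a=\gamma_i(t)u_i$, its value at $(P'z')_i$ is therefore at least $(z_i-2e_kH_i)^+$. This proves the claim.

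Apply the claim once in each direction, and then apply Lemma 2. Allowing for the grid and for the optimization error, we get $F(u(k))\ge C-2/k-4e_k\max_iH_i$. $\square$

## VI. Extremal networks

The bound of Theorem 1 cannot be improved, even for the response function simulated in [1], and even if schedules are allowed in place of static policies.

**Theorem 3** Fix $d\ge1$, $\mu,c,\varepsilon>0$ and $0<v\le1/(1+\mu)$. There are a budget $M<|S|$ and a synchronous network, with one stubborn agent of opinion $0$, at most $d$ message values and $\alpha_i(u)=u/(u+c)$ on $S$, such that

$$V_{\rm st}(M)\le V_{\rm ol}(M)\le v+\varepsilon,\qquad V_{\rm fb}(\mu M)\ge\Phi_{d,\mu}(v)-\varepsilon .$$

**Proof** First let $d\ge2$. Take a small $\eta\in(0,1/2)$ and a large integer $N$, and put

$$\theta=\frac1{1+\mu},\qquad \rho=(v/\theta)^{1/(d-1)},\qquad\sigma=\eta^2,\qquad M=\frac{c\sigma N}{\mu}.$$

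For small $\eta$ we have $M<N$. Besides the stubborn agent $o$, the network has three parts.

- The *crowd* consists of $N$ controlled agents with message $1$. Each polls $o$ with probability $\sigma$ and herself otherwise.
- The *ladder* consists of uncontrolled agents $r_\ell$ and controlled agents $g_\ell$, for $1\le\ell\le d-1$. Agent $g_\ell$ has message $\theta\rho^\ell$ and always polls $r_\ell$. Agent $r_\ell$ polls $o$ with probability $1-\rho$. Otherwise she polls $g_{\ell-1}$, or a uniform member of the crowd if $\ell=1$.
- The *audience* consists of $N^2$ uncontrolled agents who always poll $g_{d-1}$.

The payoff of any policy is within $O(1/N)$ of the long-run mean opinion of $g_{d-1}$.

*Schedules.* For a member $i$ of the crowd, $y_i(k)=1-E[X_i(k)]$ satisfies

$$y_i(k+1)=\frac{c}{c+u_i(k)}\big(\sigma+(1-\sigma)y_i(k)\big).$$

Up to an initial term of size at most $(1-\sigma)^k$, the quantity $y_i(k)$ is a fixed nonnegative combination of products of the factors $c/(c+u_i(n))$. These products are log-convex, hence convex, and they are nonincreasing in the sequence $u_i(\cdot)$. By Jensen's inequality, the crowd average of this combination is smallest when $u_i(n)=M/N$ for all $i$ and $n$. In that case it converges to $\sigma/(\sigma+M/(cN))=1-\theta$.

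So the mean opinion of the crowd has $\limsup$ at most $\theta$. By induction along the ladder, the mean opinions of $r_\ell$ and $g_\ell$ have $\limsup$ at most $\theta\rho^\ell$. Since $\theta\rho^{d-1}=v$, we obtain $V_{\rm ol}(M)\le v+O(1/N)$.

*Feedback.* The planner spends nothing until all opinions are $0$. This takes an almost surely finite time, so we may start from that state. She then divides $(1-\eta)\mu M$ equally among the members of the crowd who hold $0$. She gives $\eta\mu M/d$ to $g_\ell$ when $r_\ell$ holds $0$, and nothing to $g_\ell$ otherwise.

Let $\kappa(k)$ be the fraction of the crowd that holds $0$, and let $b=(1-\eta)\sigma$. Given the past, $\kappa(k+1)$ has variance at most $1/(4N)$ and mean $f(\kappa(k))$, where

$$f(\kappa)=\kappa+\sigma(1-\kappa)-\frac{b\kappa}{b+\kappa}.$$

Since $-\sigma\le f'\le1-\sigma$, the map $f$ is a contraction of $[0,1]$ with constant $1-\sigma$. Its fixed point satisfies $\kappa^*(\kappa^*-\eta)=b(1-\kappa^*)\le\eta^2$, so $\kappa^*\le2\eta$. Moreover,

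$$E|\kappa(k+1)-\kappa^*|\le(1-\sigma)E|\kappa(k)-\kappa^*|+\frac1{2\sqrt N}.$$

Hence

$$A_0:=\liminf_kE[1-\kappa(k)]\ge1-2\eta-\frac1{2\sigma\sqrt N}.$$

Let $A_\ell=\liminf_kE[X_{g_\ell}(k)]$. Let $a_N=\alpha(\eta\mu M/d)$, which tends to $1$ as $N\to\infty$. Agent $r_\ell$ holds $0$ with probability at least $1-\rho$, and $g_\ell$ copies every positive opinion of $r_\ell$. Therefore

$$A_\ell\ge\rho A_{\ell-1}+a_N(1-\rho)\theta\rho^\ell .$$

Dividing by $\theta\rho^\ell$ and summing over $\ell$ gives

$$A_{d-1}\ge v\big[(1+\mu)A_0+a_N(d-1)(1-\rho)\big].$$

As $N\to\infty$ and then $\eta\to0$, the right side tends to $\Phi_{d,\mu}(v)$.

For $d=1$, remove the ladder, give the crowd the message $v/\theta$, and let the audience poll the crowd uniformly. The same two estimates for the crowd prove the claim. $\square$

Taking $\mu=1$ gives the answer to our question.

**Corollary 1** Let $v=V_{\rm st}(M)$. Then

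$$V_{\rm fb}(M)\le(d+1)v,\qquad V_{\rm fb}(M)\le v+\tfrac12,$$

and, for $0<v\le1/2$,

$$V_{\rm fb}(M)\le v(2-\ln2v).$$

The constants $d+1$ and $1/2$ are best possible, and the last bound is sharp at every such $v$.

**Proof** Use Theorems 1 and 3 together with (7). The ratio $\Phi_{d,1}(v)/v$ is at most $d+1$ and tends to $d+1$ as $v\to0$. The difference $v(1-\ln2v)$ increases to $1/2$ on $(0,1/2]$, while $1-v<1/2$ for larger $v$. $\square$

Theorem 3 allows $\mu$ to be arbitrarily small. Thus no fixed multiple of the budget brings the worst-case ratio below $d$.

## VII. Schedules and a more general model

### A. Varying the allocation without observation

A feedback planner both varies her allocation and observes the opinions. Variation alone is worth only a constant factor, whatever the number of messages.

**Theorem 4** For every network,

$$V_{\rm ol}(M)-F(0)\le2\big(V_{\rm st}(M)-F(0)\big).$$

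The constant $2$ is best possible, already for two messages and $\alpha(u)=u/(u+c)$.

**Proof** Fix a schedule and let $a_i=\alpha_i(\bar u_i)$. By Brouwer's theorem there is a vector $y\in[0,1]^{\mathcal S}$ with $y=h$ on $S_0$ and

$$y_i=(Py)_i+a_iD_i,\qquad D_i=\big(w_i-(Py)_i\big)^+,\qquad i\notin S_0 .$$

This is (2) for the allocation $\bar u_i1\{D_i>0\}$, so $\pi\cdot y\le V_{\rm st}(M)$.

Put $\delta(k)=(E[X(k)]-y)^+$. The controls are deterministic and $y\ge Py$ off $S_0$, so

$$\delta_i(k+1)\le(1-q_i)\delta_i(k)+q_i\big[\alpha_i(u_i(k))D_i+(P\delta(k))_i\big].$$

Averaging and using the concavity of $\alpha_i$ gives $\langle\delta_i\rangle\le a_iD_i+(P\langle\delta\rangle)_i$. The vector $y-x^0$ satisfies the same relation with equality, and both vectors vanish on $S_0$. Lemma 1 gives $\langle\delta\rangle\le y-x^0$. Hence

$$J\le\pi\cdot y+\pi\cdot\langle\delta\rangle\le2V_{\rm st}(M)-F(0).$$

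For sharpness, use synchronous updating with $M=\sqrt N$. Take $L$ groups of $N$ controlled agents, who have message $1$ and always poll a stubborn agent of opinion $0$. Attach to group $j\in\{1,\dots,L\}$ a path of $j$ uncontrolled agents. The first agent of the path polls the group uniformly, and each later agent polls her predecessor. A controlled agent $g$ has message $a=\alpha(M/(LN))$ and polls the end of a uniformly chosen path. An audience of $N^3$ uncontrolled agents polls $g$.

Here $F(0)=0$. By concavity, every static allocation has $x^u_g\le a$. Thus $V_{\rm st}(M)\le(1+o(1))a$ as $N\to\infty$.

Now consider the following schedule. At time $k$, divide $(1-\eta)M$ equally within the group $j\equiv-k\pmod L$. Give $\eta M$ to $g$ whenever $k\not\equiv1\pmod L$. After a transient, all path ends have mean $\alpha((1-\eta)M/N)\sim(1-\eta)La$ at the times $k\equiv1$, and they hold $0$ at all other times. The payoff is therefore $(2-\eta-1/L+o(1))a$. Let $\eta\to0$ and $L\to\infty$. $\square$

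### B. Messages that depend on spending

In [1] the message may also be a concave increasing function $w_i(u_i)$. The two remaining cases of that model lie at opposite extremes.

**Proposition 1**

1. If the $\alpha_i$ are constant and the $w_i(\cdot)$ are continuous and concave, then $V_{\rm fb}(M)=V_{\rm st}(M)$.
2. If $\alpha_i(u)=w_i(u)=u/(u+c)$, then for every $\varepsilon>0$ there are a network and a budget with $V_{\rm st}(M)\le\varepsilon$ and $V_{\rm ol}(M)\ge1-\varepsilon$.

**Proof** In the first case, the argument for (3) and Jensen's inequality give

$$\langle X_i\rangle\le\alpha_iw_i(\bar u_i)+(1-\alpha_i)(P\langle X\rangle)_i .$$

Lemma 1 then gives $J\le F(\bar u)$.

In the second case, take only the crowd and the stubborn agent of Section VI, with $\sigma=N^{-2}$ and $M=\sqrt N$. A static allocation has $x_i^u\le w(u_i)$, so its payoff is at most $w(M/N)$, which tends to $0$. Giving the whole budget to each agent in turn yields

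$$E[X_i(k)]\ge\alpha(M)\,w(M)\,(1-\sigma)^N,\qquad k\ge N.$$

This lower bound tends to $1$. $\square$

Thus the assumption of fixed messages cannot be dropped from Theorems 1 and 4.

## VIII. Further directions

*Computing feedback policies:* We have determined the worst-case value of feedback, but we do not compute a near-optimal feedback policy for a given network. Can an efficient policy achieve a constant fraction of $V_{\rm fb}$, independently of $d$?

*The exact curve for schedules:* Theorem 4 gives the sharp ratio between schedules and static policies. We do not know the analogue of (1) for this comparison.

*Restricted networks and observations:* The extremal networks are directed, and most of their agents listen to a single source. It would be useful to know the gap for symmetric $P$, and how it grows with the number of agents whose opinions are observed.
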